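# THE MIN-MAX REGRET OF RECURSIVE LINEAR PREDICTION WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study square-error prediction of individual sequences bounded by $A$, with $K$-valued side information, when the competitors are the stable recursive linear predictors of order $m$. No stability margin is assumed. We prove that the min-max regret over $n$ samples is $\kappa A^2\ln n+O(\ln\ln n)$, and we find $\kappa$ in closed form for every $K$ and $m$. For $m\le K+1$ it equals $K(m+1)^2+m$, although the predictors have only $K(m+1)+2m$ coefficients. The familiar cost of $A^2\ln n$ per coefficient therefore fails for predictors with feedback. We then let the side information switch the dynamics of the predictor, and show that the min-max regret rises to order $Km^3A^2\ln n$.

## 1. INTRODUCTION

This paper determines the cost of predicting an arbitrary sequence $x^n=\{x[t]\}_{t=1}^n$, $|x[t]|\le A$, as well as the best recursive filter chosen in hindsight. The data come with arbitrary side information $s[t]\in\{1,\ldots,K\}$. A sequential algorithm forms $\tilde x[t]$ from $x^{t-1}$ and $s^t$, and its loss is $l(\tilde x)=\sum_{t=1}^n(x[t]-\tilde x[t])^2$. If $l^*(\mathcal C)$ is the least loss in a class $\mathcal C$ on the same data, the min-max regret is
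$$V_n(\mathcal C)=\inf_{\tilde x}\ \sup_{x^n,s^n}\{l(\tilde x)-l^*(\mathcal C)\}.$$

Our first class, $\mathcal R_{K,m}$ with $K,m\ge1$, takes the side information as an input. Let $u_k[t]$ be the indicator of $s[t]=k$, and let all sequences vanish for $t\le0$. The predictors are
$$\hat x[t]=\sum_{i=1}^m f_i\hat x[t-i]+\sum_{i=1}^m w_ix[t-i]+\sum_{k=1}^K\sum_{i=0}^m c_{k,i}u_k[t-i].\tag{1}$$
We require $|w_i|\le B$ and $|c_{k,i}|\le AB$ for a fixed $B\ge1$, and stability:
$$b(z)=1-\sum_{i=1}^m f_iz^i=\prod_{i=1}^m(1-\beta_iz),\qquad|\beta_i|\le1.$$
By continuity, requiring the poles $\beta_i$ to lie strictly inside the circle would not change $l^*$. ARMAX predictors and steady-state Kalman predictors have the form (1). We prove that
$$V_n(\mathcal R_{K,m})=\kappa A^2\ln n+O(\ln\ln n),\qquad \kappa=K(m+1)^2+m+2\tau,\tag{2}$$
where $\tau$ is the following minimum over nonnegative integers:
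$$\tau=\min\Big\{\sum_{k=1}^{K+2}\binom{y_k}{2}:\ y_1+\cdots+y_{K+2}=m+1\Big\}.$$
Nearly equal parts attain the minimum, so
$$2\tau=2j(m+1)-(K+2)j(j+1),\qquad j=\Big\lfloor\frac{m+1}{K+2}\Big\rfloor.\tag{3}$$
For example, $K=m=2$ gives 10 coefficients and $\kappa=20$. For fixed $K$ and large $m$, $\kappa\sim(K+1)^2m^2/(K+2)$.

In our second class, each side-information state has its own $m$-dimensional state-space model, and the models are stable under arbitrary switching. This class has about $Km^2$ parameters. For $K,m\ge2$ we show that its min-max regret is $Km^3A^2\ln n$ up to absolute constant factors, for large $n$.

The starting point of this work is the paper of Kozat and Singer [1]. They carried the side-information model of Cover and Ordentlich [2] over to prediction and, building on [3, 4], obtained regrets of $KA^2\ln n$ for state-dependent constants and $KmA^2\ln n$ for state-dependent predictors without feedback. In both cases the constant counts the parameters, as it does in Rissanen's theory of ARMA sources [5]. Formula (2) reduces to their first constant at $m=0$.

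For competitors with feedback, polylogarithmic regret is known under conditions on the moving-average coefficients [6], under stochastic noise [7, 8], under a stability margin [9], and for noiseless systems [10]. Those algorithms are efficient, and some allow unbounded data, but their bounds do not identify the min-max regret. A bound of order $\ln n$ with a loose constant follows by discretizing (1). To our knowledge, neither the exact constant nor its excess over the parameter count was known. Polynomial trends are known to carry larger penalties in model selection [11], and our lower bound works by hiding such trends in a binary sequence. Our algorithms are instances of Vovk's Aggregating Algorithm [3], and we make no claim about their computational cost.

## 2. RECURSIVE PREDICTORS WITH SIDE INFORMATION

Throughout, $C$ denotes a constant that depends only on $K,m,B$ and may change from line to line, and $X\lesssim Y$ means $X\le CY$. In the proofs we scale to $A=1$, put $L=\ln n$, and take $n$ large.

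We use the following result of [3]. Given a prior $\pi$ on a family of sequential predictors $p$, there is a sequential algorithm whose loss on any data in $[-1,1]$ is at most $-2\ln\int e^{-l(p)/2}\pi(dp)$. In particular, for every $l_0$,
$$l(\tilde x)\le l_0-2\ln\pi\{p:l(p)\le l_0\}.\tag{4}$$

**Theorem 1:** *There is a sequential algorithm $\tilde x$ such that, for all $n\ge3$, all $x^n$ with $|x[t]|\le A$, and all $s^n$,*
$$l(\tilde x)-l^*(\mathcal R_{K,m})\le\kappa A^2\ln n+CA^2\ln\ln n.$$

The algorithm does not need to know $n$. The proof uses only $|u_k[t]|\le1$, so the theorem also holds for $K$ arbitrary real inputs with this bound.

We first set up the notation. The variable $z$ also stands for the unit delay, so $hy$ is the sequence $y$ filtered by $h(z)$ and cut off at time $n$. We write $\|\cdot\|$ for the Euclidean norm of a sequence or coefficient vector. We write $\|h\|_\infty$ for the maximum of $|h|$ on the closed unit disc, taken also over components if $h$ is a vector. A filter $h$ that is analytic on this disc and its adjoint $h^*$ have operator norm at most $\|h\|_\infty$.

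Let $P$ be the space of real polynomials of degree at most $m$. With $w=\sum_iw_iz^i$ and $c_k=\sum_ic_{k,i}z^i$, put
$$\theta=(\theta_0,\ldots,\theta_K)=(b-w,-c_1,\ldots,-c_K),\qquad\xi=(x,u_1,\ldots,u_K).$$
The error $x-\hat x$ of (1) is
$$e_{b,\theta}=(\theta\cdot\xi)/b,\qquad\theta\cdot\xi=\sum_k\theta_k\xi_k.$$
Let $\Theta_r=\{\theta\in P^{K+1}:\theta_0(0)=1,\ \|\theta\|\le r\}$. Each of its points defines a sequential predictor, and our class has $\theta\in\Theta_R$ for a constant $R$. The set $\Theta_r$ lies in a translate of
$$H=\{\Delta\in P^{K+1}:\Delta_0(0)=0\},\qquad d=\dim H=K(m+1)+m.$$

Fix a real $b$ whose poles satisfy $\epsilon_i=1-|\beta_i|\ge1/(2n)$. Define
$$\rho_{ij}=|1-\beta_i\bar\beta_j|\ge\max(\epsilon_i,\epsilon_j),\qquad\Pi=\prod_{i\le j}\rho_{ij},$$
$$E=\{\Delta\in H:\|\Delta/b\|_\infty\le1\},$$
$$J(\theta)=\operatorname{vol}\{v\in P:\|v\|\le1,\ \|v\theta/b\|_\infty\le1\},\qquad Z=\int_{\Theta_{R+1}}J(\theta)\,d\theta.$$
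Our prior $\pi_b$ on the numerator $\theta$ has density $J/Z$ on $\Theta_{R+1}$. It favors numerators that nearly cancel poles. The quantity $\tau$ comes from its normalization.

**Lemma 1:** *We have $\operatorname{vol}E\gtrsim\Pi^{K+1}$ and $Z\lesssim L^mn^\tau\Pi$.*

**Proof:** We use one observation twice. By multilinearity, if a complex matrix of size at most $m$ has determinant $D$, then each row can be replaced by its real or imaginary part so that the new determinant has modulus at least $2^{-m}|D|$.

Consider the rescaled Takenaka–Malmquist numerators
$$p_k=(1-|\beta_k|^2)\,z\prod_{i<k}(z-\bar\beta_i)\prod_{i>k}(1-\beta_iz),\qquad1\le k\le m.$$
They satisfy $\|p_k/b\|_\infty\le2$. Since $b$ is real, so do the polynomials formed from the real or imaginary parts of their coefficients. Evaluating the $p_k/z$ at the points $\bar\beta_i$ gives a triangular matrix. Dividing its determinant by the Vandermonde determinant shows that the coefficient matrix of the $p_k/z$ has determinant of modulus $\Pi$. Repeated poles follow by continuity.

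By the observation and convexity, the set $\{p\in P:p(0)=0,\ \|p/b\|_\infty\le1\}$ has $m$-dimensional volume $\gtrsim\Pi$. Adjoining $b$, whose constant term is 1, gives the same bound in dimension $m+1$ without the condition $p(0)=0$. As $E$ is a product of $K+1$ such sets, the first claim follows.

For the second claim, order the poles so that $\epsilon_1\le\cdots\le\epsilon_m$. Successively choose $z_j$ with $|z_j-\bar\beta_j|\le\epsilon_j$, at distance at least $\epsilon_j/(2m)$ from $0,z_1,\ldots,z_{j-1}$. A comparison of areas shows that this is possible. Then $|z_j|\le1\le2\epsilon_j+|z_j|\lesssim|z_j|$, and
$$\rho_{ij}\le4\epsilon_j+|z_i-z_j|\lesssim|z_i-z_j|\quad(i<j),\qquad|b(z_i)|\le\sigma_i:=\prod_{j=1}^m2\rho_{ij}.$$
Note that $\sigma_i\ge n^{-m}$.

For $I\subset\{1,\ldots,m\}$, let $W(I)$ be the product of the $\rho_{ij}$ over pairs $i<j$ in $I$. For any $t_i>0$,
$$\operatorname{vol}\{p\in P:\|p\|\le C,\ |p(z_i)|\le t_i\text{ for }i\in I\}\lesssim\frac{\prod_{i\in I}t_i}{W(I)},\tag{5}$$
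and the same holds with the constant term of $p$ held fixed. To see this, fix all coefficients except those of $z,\ldots,z^{|I|}$ and apply the observation to the matrix $(z_i^k)$, whose determinant has modulus $\gtrsim W(I)$.

Now $Z$ is the volume of the pairs $(v,\theta)$ with $\|v\|\le1$, $\theta\in\Theta_{R+1}$ and $\|v\theta/b\|_\infty\le1$. For such a pair, let $t_i$ be the least number among $n^{-m},2n^{-m},4n^{-m},\ldots$ that is at least $|v(z_i)|$. There are $O(L^m)$ possible vectors $(t_i)$. For all $i,k$ we have
$$|\theta_k(z_i)|\lesssim\sigma_i/t_i.$$
Indeed, either $|v(z_i)|>t_i/2$, or $t_i=n^{-m}$ and the right side is at least 1.

Partition $\{1,\ldots,m\}$ into possibly empty sets $I_*,I_0,\ldots,I_K$, and let $I=I_0\cup\cdots\cup I_K$. Apply (5) to $v$ on $I$ and to each $\theta_k$ on $I_k$. The $t_i$ cancel, leaving
$$Z\lesssim L^m\frac{\prod_{i\in I}\sigma_i}{W(I)\prod_kW(I_k)}\lesssim\frac{L^m\,\Pi}{\prod_{i\le j;\ i,j\in I_*}\rho_{ij}\ \prod_kW(I_k)}.$$
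The last denominator has $\binom{|I_*|+1}{2}+\sum_k\binom{|I_k|}{2}$ factors, each at least $1/(2n)$. For the best partition this number is $\tau$. ∎

The next lemma uses the fact that a small error $e$ stays small when filtered by a polynomial $v$. This gives extra directions in which a good numerator can move at little cost.

**Lemma 2:** *Let $\theta\in\Theta_R$, and suppose that $e=e_{b,\theta}$ satisfies $\|e\|^2\le2n$. Then*
$$\pi_b\{\theta':\|e_{b,\theta'}\|^2\le\|e\|^2+C\}\gtrsim L^{-m}n^{-\kappa/2}\prod_{i=1}^m\big(n|1-\beta_i^2|\big)^{1/2}.$$

**Proof:** For $v\in P$, let $q\in P^{K+1}$ be the degree-$m$ Taylor polynomial of $v\theta/b$. The equation
$$v\theta=bq+z^m\,Tv\tag{6}$$
defines a linear map $T:P\to H$, and $\|q\|,\|Tv\|\lesssim\|v\|$. Let $U$ be the unit ball of $P$, and let $Q=E+TU$. This is a symmetric convex set of diameter $O(1)$.

For $v\in U$, the sequence $y=(Tv\cdot\xi)/b$ satisfies $z^my=ve-q\cdot\xi$. So $y$, without its last $m$ samples, has norm $O(\sqrt n)$. The recursion $by=Tv\cdot\xi$ bounds each remaining sample by $O(\sqrt n)$. Hence $\|(\Delta\cdot\xi)/b\|\lesssim\sqrt n$ for every $\Delta\in Q$.

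The point $\theta'=\theta+\Delta/\sqrt n$ therefore lies in $\Theta_{R+1}$, and its loss is $\|e\|^2+O(1)$ plus a term linear in $\Delta$. By symmetry, its loss is at most $\|e\|^2+C$ on at least half of $Q$.

By (6), $|\theta'_k|\lesssim|\theta_k|+|b|$ on the unit circle. If $v$ is counted in $J(\theta)$, it follows that $v/C$ is counted in $J(\theta')$. Thus $J(\theta')\gtrsim J(\theta)$.

Next, Fubini's theorem gives
$$\operatorname{vol}U\operatorname{vol}E=\int_Q\operatorname{vol}\{v\in U:\Delta-Tv\in E\}\,d\Delta.$$
Two members of the set in the integrand differ by a $v$ with $\|v\|\le2$ and $Tv\in2E$. For this $v$, (6) gives $\|v\theta/b\|_\infty\lesssim1$. So the integrand is $\lesssim J(\theta)$, and $J(\theta)\operatorname{vol}Q\gtrsim\operatorname{vol}E$. By Lemma 1, the required probability is
$$\gtrsim n^{-d/2}J(\theta)\operatorname{vol}Q/Z\gtrsim L^{-m}n^{-d/2-\tau}\Pi^K=L^{-m}n^{-\kappa/2}\prod_{i\le j}(n\rho_{ij})^K,$$
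because $\kappa=d+2\tau+Km(m+1)$.

Every factor $n\rho_{ij}$ is at least $1/2$. Keep one factor $n\rho_{ii}$ for each real pole and one factor $n\rho_{ij}$ for each conjugate pair. Each kept factor equals $n|1-\beta_i^2|$, and the claim follows. ∎

**Proof of Theorem 1:** Suppose first that $n$ is known. The zero predictor is in the class, so $l^*\le n$. Take a best pair $(b,\theta)$, keep $\theta$, and replace $b(z)$ by $b(rz)$ with $r=1-1/n$. For $|y|\le1$,
$$|1-ry|^2-r|1-y|^2=(1-r)(1-r|y|^2)\ge0,$$
so the loss grows by a factor of at most $r^{-m}$. We may therefore compete with a pair for which all $\epsilon_i\ge1/n$ and $e=e_{b,\theta}$ satisfies $\|e\|^2\le l^*+C\le2n$.

*The prior.* It has two parts of equal weight. The first part chooses the number of conjugate pairs uniformly, and draws poles independently from $|\beta|\le1-1/(2n)$. The densities are proportional to
$$\frac1{1-\beta^2}\ \text{ for a real pole},\qquad\frac1{(1-|\beta|)\,|1-\beta^2|}\ \text{ for one member of a pair}.$$
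The normalizing integrals are $O(L)$ and $O(L^2)$. The numerator is then drawn from $\pi_b$.

The second part consists of corrected predictors. Put $g_i=1/(1-\beta_iz)$. For each pair $(b,\theta)$ with $\theta\in\Theta_R$ and all $\epsilon_i\ge1/n$, and for each $i$, the sequence
$$e^{(i)}=e-n^{-1}\operatorname{Re}(\beta_izg_ie)$$
is the error of a sequential predictor, since the correction uses only past errors. Its loss is Lipschitz in the poles and $\theta$ with constant $n^C$, uniformly in the data. A fixed set of $n^C$ corrected predictors thus approximates the loss of every one of them to within 1. The second part is uniform on this set.

*A resonant error can be improved.* Let $\Lambda_i=\operatorname{Re}\langle e,g_ie\rangle$. With $y=g_ie$,
$$\Lambda_i=\operatorname{Re}\langle(1-\beta_iz)y,y\rangle\ge\epsilon_i\|y\|^2.$$
The same argument applies to the adjoint, so
$$\|g_ie\|^2\le\Lambda_i/\epsilon_i,\qquad\|g_i^*e\|^2\le\Lambda_i/\epsilon_i.\tag{7}$$
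Since $\beta_izy=y-e$,
$$\|e\|^2-\|e^{(i)}\|^2\ge\frac2n(\Lambda_i-\|e\|^2)-\frac{\|y\|^2}{n^2}\ge\frac{\Lambda_i}n-4.$$
If some $\Lambda_i>nL^2$, then (4) and the second part of the prior give loss at most $l^*-L^2+CL$, and we are done. Assume from now on that all $\Lambda_i\le nL^2$.

*Otherwise the poles can be moved.* Let $b'$ have poles $\beta_i'=\beta_i+\eta_i$, where
$$|\eta_i|\le L^{-1}\sqrt{\epsilon_i/n}\le\epsilon_i/L.$$
Real poles stay real, and conjugate pairs stay conjugate. The filters $M_i=\eta_izg_i$ have norm at most $1/L$. By (7), $\|M_ie\|\le1$ and $\|M_i^*e\|\le1$. We can write
$$b/b'=\prod_i(1-M_i)^{-1}=1+\sum_iM_i+\sum_{i,j}M_iN_{ij}M_j,\qquad\|N_{ij}\|_\infty\lesssim1.$$
Consequently
$$\|e_{b',\theta}\|^2\le\|e\|^2+2\operatorname{Re}\Big\langle e,\sum_iM_ie\Big\rangle+C.$$
The middle term is odd in $\eta$, so at least half of the perturbations have loss at most $l^*+C$.

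The perturbation changes $1-|\beta_i|$ and $|1-\beta_i^2|$ by bounded factors only. These $b'$ therefore have prior probability
$$\gtrsim L^{-2m}\prod_{i=1}^m\big(n|1-\beta_i^2|\big)^{-1/2}.\tag{8}$$
Apply Lemma 2 to each such pair $(b',\theta)$. The products over the poles cancel, so the predictors with loss at most $l^*+C$ have probability $\gtrsim L^{-3m}n^{-\kappa/2}$. By (4), the regret is at most $\kappa L+6m\ln L+C$.

This argument uses $n$ only as an upper bound on the length of the data. Aggregating the algorithms for the horizons $2^k$, with weights $1/(k(k+1))$, removes the need to know $n$ at a cost of $O(\ln\ln n)$. ∎

The constant $\kappa$ cannot be lowered, even for binary data and side information that is announced in advance.

**Theorem 2:** *Let $n\ge3$ and $s[t]=\lceil Kt/n\rceil$. For every sequential algorithm $\tilde x$ there is an $x^n\in\{-A,A\}^n$ such that*
$$l(\tilde x)-l^*(\mathcal R_{K,m})\ge\kappa A^2\ln n-CA^2\ln\ln n.$$

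Theorems 1 and 2 together give (2). The hard sequences resemble the output of a dithered sigma-delta modulator. Each sample is almost a fair coin, but feedback pushes the noise away from zero frequency, where the coefficients can then be measured very precisely.

**Proof of Theorem 2:** We draw a predictor at random, generate data from it, and bound the regret below by a mutual information.

*The random predictor.* Take $j$ from (3), and put
$$\nu=m-j\ge1,\qquad\zeta=1-z,\qquad\delta=L^{-4},\qquad\lambda_i=\delta^{\nu+2}n^{-\max(j-i,0)}.$$
Let $b=\zeta^m$ and $a^\circ=\zeta^j(\zeta+\delta z)^\nu$. Draw $\phi$ uniformly from $[-1,1]^d$, and set
$$a=a^\circ+z\sum_{i=0}^{m-1}\lambda_i\phi_{0,i}\zeta^i,\qquad c_k=\delta^{\nu+1}n^{-j}+\sum_{i=0}^m\lambda_i\phi_{k,i}\zeta^i,\qquad w=b-a.$$
The coefficients of $w$ and $c_k$ are $O(\delta)$, so this predictor $\hat x$ lies in $\mathcal R_{K,m}$. Its error $e$ satisfies
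$$x=\frac ba\,e+\sum_k\frac{c_k}a\,u_k.\tag{9}$$

Let $\|h\|_1$ and $\|h\|_2$ denote norms of the first $n$ Taylor coefficients of $h$. The function $\psi=\delta/(\zeta+\delta z)$ generates a geometric distribution with mean less than $1/\delta$. It has $\|\psi\|_1\le1$ and $\|\psi\|_2\le\sqrt\delta$. Moreover,
$$b/a^\circ=(1-z\psi)^\nu,\qquad\|\lambda_i\zeta^i/a^\circ\|_1\lesssim\delta^2,$$
where we used $\|1/\zeta\|_1=n$. A Neumann series gives $\|a^\circ/a-1\|_1\lesssim\delta^2$, and hence
$$\Big\|\frac ba\Big\|_1\lesssim1,\qquad\Big\|\frac ba-1\Big\|_2\lesssim\sqrt\delta,\qquad\Big\|\frac{c_k}a-\delta(n\zeta)^{-j}\psi^\nu\Big\|_1\lesssim\delta^2.\tag{10}$$

*The data.* Let $\mu[t]$ be $\hat x[t]$ clipped to $[-1,1]$. Given $\phi$ and the past, draw $x[t]=\pm1$ with mean $\mu[t]$. Then $\omega=x-\mu$ is a bounded martingale difference sequence. Let $\Gamma$ be the event that, for all $t\le n$ and $1\le i\le m+1$,
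$$\big|((b/a-1)\omega)[t]\big|\le\frac1L,\qquad\big|(\zeta^{-1}\omega)[t]\big|\le n^{2/3},\qquad|\langle\omega,z^ix\rangle|\le n^{2/3}.$$
By (10) and Azuma's inequality, $\Gamma$ fails with probability $\lesssim ne^{-L^2/C}$, which is smaller than every power of $1/n$.

By (9) and (10), $\hat x=(b/a-1)e+O(\delta)$, and the filter $b/a-1$ is strictly causal. Induction on $t$ shows that on $\Gamma$,
$$|\hat x[t]|\le2/L,\qquad\mu=\hat x,\qquad e=\omega.\tag{11}$$

*A determinant bound.* The prediction is affine in $\phi$, say $\hat x=\hat x^\circ+\Phi\phi$, where $\hat x^\circ[t]$ and row $t$ of $\Phi$ depend only on $x^{t-1}$. Up to sign, the columns of $\Phi$ are $\lambda_{m-r}$ times
$$X_r=z\zeta^{-r}x\quad(1\le r\le m),\qquad U_{k,r}=\zeta^{-r}u_k\quad(0\le r\le m).$$
We claim that on $\Gamma$,
$$\det\Phi^T\Phi\ge n^\kappa L^{-C}.\tag{12}$$

View sequences as step functions of $y=t/n\in(0,1]$. Then $n^{-r}U_{k,r}$ converges in mean square to the $r$-fold integral of the indicator of $((k-1)/K,k/K]$. Let $\mathbf 1=\sum_ku_k$ be the unit step. On $\Gamma$, (9)–(11) give
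$$\delta^{-1}n^{-r}X_r=z(n\zeta)^{-r-j}\psi^\nu\mathbf 1+O(\delta)+O(\delta^{-1}n^{-1/3}).$$
Since $1/\delta=o(n)$, this converges to $y^{r+j}/(r+j)!$, uniformly over $\phi$ and $\Gamma$. For $r>\nu$ these monomials have degrees $m+1,\ldots,m+j$.

These $j$ monomials and the limits of the $n^{-r}U_{k,r}$ are linearly independent, as one sees by examining the $K$ intervals from left to right. Hence the Gram determinant of all the $U_{k,r}$, together with the $X_r$ for $r>\nu$, is
$$\gtrsim\delta^{2j}\,n^{K(m+1)^2}\prod_{r=\nu+1}^mn^{2r+1}.$$

For the remaining columns, consider any $Y=\sum_r\alpha_rX_r+\sum_{k,r}\gamma_{k,r}U_{k,r}$. Except at $O(1)$ times near the starts of the $K$ blocks,
$$\zeta^{m+1}Y=px,\qquad p=z\sum_r\alpha_r\zeta^{m+1-r},\qquad\|p\|\gtrsim\|\alpha\|.$$
On $\Gamma$ we have $\|x\|^2=n$ and $\langle x,z^ix\rangle=O(n/L)$ for $1\le i\le m+1$. So $\|px\|^2=(1+o(1))n\|p\|^2$, and omitting $O(1)$ samples does not affect this. Thus $\|Y\|\gtrsim\sqrt n\,\|\alpha\|$. Adjoining each of $X_1,\ldots,X_\nu$ therefore multiplies the Gram determinant by $\gtrsim n$.

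The weights $\lambda_i$ contribute the factor $\delta^{2d(\nu+2)}n^{-(K+1)j(j+1)}$. The total exponent of $n$ is
$$K(m+1)^2+m+2\sum_{r=m-j+1}^mr-(K+1)j(j+1),$$
which equals $\kappa$ by (3). This proves (12).

*The information in the data.* We use the method of mixtures for self-normalized sums [12]. Put $\Sigma=I_d+\Phi^T\Phi$. Hoeffding's lemma gives $\mathbb E\exp(\gamma^T\Phi^T\omega-\|\Phi\gamma\|^2/2)\le1$ for every $\gamma\in\mathbb R^d$. Averaging over a standard normal $\gamma$ gives
$$\mathbb E\Big[(\det\Sigma)^{-1/2}\exp\big(\tfrac12\omega^T\Phi\Sigma^{-1}\Phi^T\omega\big)\Big]\le1.$$
Since $\det\Sigma\le n^C$ always, the quadratic form in the exponent is $O(L)$ with probability at least $1-1/n$.

The estimate $\hat\phi=\Sigma^{-1}\Phi^T(x-\hat x^\circ)$ and the matrix $\Sigma$ are functions of $x^n$. On $\Gamma$ we have $\hat\phi-\phi=\Sigma^{-1}(\Phi^T\omega-\phi)$. So the event
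$$(\phi-\hat\phi)^T\Sigma(\phi-\hat\phi)\le CL,\qquad\det\Sigma\ge n^\kappa L^{-C}$$
has probability at least $1-2/n$. If $\phi$ and $x^n$ were independent, its probability would be at most $n^{-\kappa/2}L^C$, by the volume of the ellipsoid. The data-processing inequality yields
$$I(\phi;x^n)\ge\frac\kappa2L-C\ln L.\tag{13}$$

*The regret.* We may assume $|\tilde x[t]|\le1$. Let $\bar x$ be $\tilde x$ clipped to $[-2/L,2/L]$. All losses are at most $n^C$, so the complement of $\Gamma$ contributes $o(1)$ to their expectations. By (11),
$$\mathbb E[l(\tilde x)-l(\hat x)]=\mathbb E\|\tilde x-\mu\|^2+o(1)\ge\mathbb E\|\bar x-\mu\|^2-o(1).$$
Let $D_t$ be the relative entropy of the law on $\{-1,1\}$ with mean $\mu[t]$ with respect to the law with mean $\bar x[t]$. It is always bounded. On $\Gamma$, Taylor's theorem gives $(\bar x[t]-\mu[t])^2\ge2(1-4/L^2)D_t$.

The means $\bar x[t]$ define a law for $x^n$ that does not depend on $\phi$. The chain rule therefore gives $\mathbb E\sum_tD_t\ge I(\phi;x^n)$. By (13), the expected regret is at least $\kappa L-C\ln L$, and so some sequence has at least this regret. ∎

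The predictors in this proof have bounded coefficients but very large gain. Large gain is in fact necessary for the regret to exceed the parameter count.

**Theorem 3:** *Let $G\ge1$, and let $\mathcal R^G_{K,m}$ be the subclass with $|w/b|\le G$ and $|c_k/b|\le AG$ in the open unit disc. For $n\ge3$,*
$$V_n(\mathcal R^G_{K,m})\le A^2\big[(K(m+1)+2m)\ln n+2d\ln G+C\ln\ln n\big].$$

**Proof of Theorem 3:** Follow the proof of Theorem 1. Both changes of the poles multiply the gain by $O(1)$. So $\theta+E/\sqrt n$ is contained in $(b',0,\ldots,0)+CG\,E$, where $E$ is formed from $b'$. Replace $\pi_{b'}$ by the uniform law on the latter set. The former set then has probability $(CG\sqrt n)^{-d}$, and on at least half of it the loss is at most $\|e_{b',\theta}\|^2+C$. The probability (8) is $\gtrsim L^{-2m}n^{-m/2}$. Now apply (4). ∎

## 3. STATE-DEPENDENT RECURSIVE PREDICTORS

We now let the side information select the whole filter. The class $\mathcal S_{K,m}$ consists of the predictors
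$$\vec h[t+1]=F_{s[t]}\vec h[t]+\vec g_{s[t]}x[t]+A\vec r_{s[t]},\qquad\hat x[t]=\vec w_{s[t]}^T\vec h[t]+Ac_{s[t]},$$
with $\vec h[t]\in\mathbb R^m$, $\vec h[1]=A\vec r_0$, and all parameters in $[-B,B]$. We require the joint spectral radius $\lim_{t\to\infty}\max\|F_{k_t}\cdots F_{k_1}\|^{1/t}$ to be at most 1. Taking $\vec h$ to be a delay line gives the predictors of [1] with bounded weights.

The upper bound needs a growth estimate that is uniform over the class. Such an estimate was conjectured by Epperlein and Wirth [13] and is established in [14, Theorem 2.1]. For completeness we prove the form that we use.

**Lemma 3:** *In $\mathcal S_{K,m}$, every product of at most $n$ of the matrices $F_k$ has norm at most $Cn^{m-1}$.*

**Proof:** Call a family of matrices tame if all its products of length at most $n$ have norm $O(1)$. Expanding the products shows that tameness survives perturbations of size $O(1/n)$.

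By the Rota–Strang characterization of the joint spectral radius [13, eq. (9)], there is a vector norm for which every $F_k$ has operator norm at most $1+1/n$. By John's theorem, this norm is within a factor $\sqrt m$ of an ellipsoidal one. After an orthogonal change of basis, the family $DF_kD^{-1}$ is therefore tame for some diagonal $D$ with $0<D_1\le\cdots\le D_m$.

Split the indices into blocks wherever $D_{i+1}/D_i>n$. The entries above the block diagonal are $O(1/n)$, so deleting them leaves a tame block lower triangular family. Form $D'$ from $D$ by reducing each consecutive ratio larger than $n$ to $n$. Conjugation by $D'D^{-1}$ does not increase the modulus of any entry of a block lower triangular matrix, so the family stays tame. In the new scaling the deleted entries are still $O(1/n)$, and we restore them. Thus $D'F_kD'^{-1}$ is tame, and $D'$ has condition number at most $n^{m-1}$. ∎

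**Theorem 4:** *For all $K,m\ge1$,*
$$V_n(\mathcal S_{K,m})\le4K(m+2)^3A^2\ln n+CA^2.$$

**Proof of Theorem 4:** Lemma 3 gives $\|\vec h[t]\|\lesssim n^m$. Suppose that the parameters of two members of the class differ by at most $\eta=n^{-2m-1}$. The difference of their vectors $\vec h$ obeys the recursion of the first member, with a driving term of size $O(\eta n^m)$. By Lemma 3 again, their predictions differ by $O(\eta n^{2m})=O(1/n)$. After clipping to $[-1,1]$, their losses differ by $O(1)$.

There are $N=K(m^2+3m+1)+m\le K(m+2)^2$ parameters, so the class contains an $\eta$-net of size at most $(C/\eta)^N$. Apply (4) with the uniform prior on the clipped members of this net. ∎

The cubic dependence on $m$ cannot be avoided once the side information takes two values.

**Theorem 5:** *For $K,m\ge2$ and $n\ge3$,*
$$V_n(\mathcal S_{K,m})\ge\frac4{27}(K-1)m^3A^2\ln n-CA^2\ln\ln n.$$

For comparison, $\mathcal S_{1,m}$ is contained in $\mathcal R_{1,m}$ with a larger $B$, so its constant is $O(m^2)$ by Theorem 1. Binary side information that switches the dynamics thus increases the regret by a factor of order $m$.

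**Proof of Theorem 5:** We spend part of $\vec h$ on a counter that enlarges the side-information alphabet. Let
$$m_1=\lceil m/3\rceil,\qquad m_2=m-m_1,\qquad K'=(K-1)m_1.$$
Consider the construction of Theorem 2 for $\mathcal R_{K',m_2}$, with side information $s'[t]=\lceil K't/n\rceil$. Write $s'[t]=(i-1)(K-1)+k$, with $1\le i\le m_1$ and $1\le k\le K-1$. Set $s[t]=k$, except that $s[t]=K$ at the last time before each increase of $i$. At those times $k=K-1$.

The first $m_1$ coordinates of $\vec h$ start at the first unit vector. They are held fixed in states $1,\ldots,K-1$ and shifted by one place in state $K$, so they always equal the $i$th unit vector. Any function of $s'[t]$ is then a linear form in these coordinates, whose coefficients are values of the function selected by $s[t]$.

The predictors used in Theorem 2 have denominator $\zeta^{m_2}$ and numerators of size $O(\delta)$. Expanding the numerators in the basis $z^r\zeta^{m_2-r}$ gives
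$$\hat x=\sum_{r=0}^{m_2}(z/\zeta)^ry_r,\qquad y_r[t]=\alpha_rx[t]+\gamma_r(s'[t]),$$
where $\alpha_0=0$ and all $\alpha_r,\gamma_r$ are $O(\delta)$. The other $m_2$ coordinates of $\vec h$, started at zero, realize this as a chain of accumulators:
$$h_r[t+1]=h_r[t]+h_{r+1}[t]+y_r[t]\quad(1\le r\le m_2),\qquad h_{m_2+1}=0,\qquad\hat x=h_1+y_0.$$

All parameters lie in $[-1,1]$. The matrices $F_k$ share a block triangular form, and products of their diagonal blocks grow at most polynomially. So the joint spectral radius is at most 1, and these predictors belong to $\mathcal S_{K,m}$. The proof of Theorem 2 now gives regret at least $K'(m_2+1)^2L-C\ln L$. Since $m_1\ge m/3$ and $m_2+1\ge2m/3$, the theorem follows. ∎

Theorems 4 and 5 determine the order of the regret for this class. Its exact leading constant remains open.
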